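# When Capacity Limits Create Correlated Equilibria in Energy Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Nash equilibrium (GNE) of the energy sharing game solves a strongly convex program, with or without limits on generation. We ask whether it remains the only equilibrium when bids may depend on private, payoff-irrelevant signals, that is, whether it is the only correlated equilibrium with bounded bids. For quadratic costs without limits it is. Limits can change the answer even when they are slack at the GNE. For $n$ identical prosumers with quadratic cost of curvature $c$, price elasticity $a$, and demand lying between the limits at distances $0<u\le v$ from them, another correlated equilibrium exists if and only if
$$1-\frac{2+(n-1)|a|c}{n}>\max\Big\{\frac uv,\ \frac{\sqrt5-1}{2}\Big\}.$$
For general convex costs, with some prosumer strictly inside its limits at the GNE, we give lower bounds on curvature that exclude other equilibria. For $n\ge3$, none of the positive bounds can be lowered. Finally, we prove a folk theorem for markets in which some prosumers have quadratic costs and no limits. If an explicit index of these prosumers exceeds one, every dispatch of the limited prosumers is played with probability arbitrarily close to one in some correlated equilibrium, whatever their convex costs.

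## I. Introduction

Energy sharing lets prosumers trade surplus and shortage among themselves at a price formed from their bids. In the game of Chen et al. [2], each prosumer bids the intercept of a linear demand function. Wang et al. [1] add limits on generation. They show that the GNE solves an equivalent convex program, and they compute it by a distributed algorithm. Later work shows that the price of anarchy tends to one as the market grows [3], and treats two-layer markets [4].

These works study deterministic bids. A prosumer may also condition its bid on a private signal, such as a message from its software vendor, and different prosumers' signals may be correlated. The resulting solution concept is correlated equilibrium (CE) [5]. In finite games it also describes the long-run outcomes of regret matching [6]. We ask whether the equivalent program still determines the outcome under this concept.

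Earlier work on such questions is of two kinds. The first proves that the CE is unique. This holds for linear Cournot oligopoly [7], for games with a smooth strictly concave potential [8], and for games with a strictly monotone weighted pseudo-gradient [9]. It also follows from dominance solvability [10]. In these results, a player's feasible set does not depend on the other players.

The second kind constructs equilibria driven by irrelevant signals, or sunspots. Maskin and Tirole [11] obtain them in an economy with a Giffen good, and Peck and Shell [12] in strategic market games. Dávila [13] obtains them in two-player games that also have several Nash equilibria. Boufous et al. [14] define CE for finite games with coupled constraints, and show that constraints can add equilibria.

To our knowledge, the CEs of the energy sharing game have not been studied. We show that the limits introduced in [1] can create many CEs while the GNE stays unique. There are three contributions.

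- For convex costs and arbitrary elasticities, with some prosumer strictly inside its limits at the GNE, we give a curvature threshold for each prosumer above which the GNE is the only CE. Each positive threshold is sharp when $n\ge3$ (Theorem 5).
- For identical prosumers with quadratic costs and slack limits, we determine exactly when another CE exists (Theorem 6).
- For markets with both limited prosumers and unlimited quadratic ones, we give an index $\Lambda$. If $\Lambda>1$, every finitely supported distribution of feasible bids that the unlimited prosumers would follow is arbitrarily close to a CE. If $\Lambda<1$, this folk property fails and equilibrium prices obey an explicit bound (Theorem 7).

Section II defines the solution concept, and Section III presents the game and our tools. Section IV treats uniqueness, and Section V proves the folk theorem. Examples follow in Section VI and open cases in Section VII.

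## II. Preliminaries

For a vector $b$, let $b_{-i}$ be $b$ without its $i$-th entry. Player $i$ chooses $b_i\in\mathbb R$ and has cost $f_i(b)\in\mathbb R\cup\{+\infty\}$, where $+\infty$ means that its own constraint is violated. A profile $b$ is *feasible* if all costs are finite.

**Definition 1.** A *correlated equilibrium* is a bounded, almost surely feasible random profile $b$ such that
$$\mathbb E f_i(b)\le \mathbb E f_i(\delta(b_i),b_{-i})$$
for every $i$ and every bounded measurable function $\delta$.

Only the deviator's own constraint restricts a deviation, as in [1]. This permits more deviations than a shared constraint of the kind used in [14].

A *weighting* is a nonnegative measure on finitely many feasible profiles. A nonzero weighting is called a CE if its normalization is one.

## III. Energy Sharing Game

### A. Model of prosumers

There are $n\ge2$ prosumers. Prosumer $i$ has demand $D_i$, generation cost $h_i$, and price elasticity $a_i<0$. It is either *limited*, with generation range $\Omega_i=[\underline p_i,\overline p_i]$ and $\underline p_i<\overline p_i$, or *unlimited*, with $\Omega_i=\mathbb R$. Put $\alpha_i=-a_i$, $A=\sum_i\alpha_i$ and $w_i=\alpha_i/A$. The bids determine the price, purchases and generation:
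$$\mu=\frac1A\sum_j b_j,\qquad q_i=b_i-\alpha_i\mu,\qquad p_i=D_i-q_i .$$
Thus generation is set after the market clears. The cost is $f_i(b)=h_i(p_i)+q_i\mu$ if $p_i\in\Omega_i$, and $+\infty$ otherwise.

**Assumption 1.** Each $h_i:\mathbb R\to\mathbb R$ is convex and differentiable.

Up to a constant, the modified cost of [1] is
$$\tilde h_i(p)=h_i(p)+\frac{(p-D_i)^2}{2(A-\alpha_i)}.$$
The function $h_i(p_i)+q_i\mu$ is strongly convex in $b_i$. Its derivative is $(1-w_i)g_i$, where
$$g_i=\mu-\tilde h_i'(p_i).$$
Lowering $b_i$ raises $p_i$ at rate $1-w_i$.

Since $\mu=(q_i+\sum_{j\ne i}b_j)/(A-\alpha_i)$, a best response minimizes a strongly convex function of $p_i\in\Omega_i$ whose linear term depends on $b_{-i}$. It is therefore unique and continuous in $b_{-i}$. Prosumer $i$ is best responding exactly when
$$p_i=P_i(\mu):=\arg\min_{p\in\Omega_i}\{\tilde h_i(p)-\mu p\}.$$
Each $P_i$ is continuous and nondecreasing. A GNE $b^*$ corresponds to a solution of $\sum_iP_i(\mu^*)=\sum_iD_i$, the optimality condition of the equivalent program in [1].

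**Assumption 2.** There is a GNE at which some $p_i^*$ lies in the interior of $\Omega_i$.

Both assumptions hold throughout. They make $\mu^*$, and hence the GNE, unique. A CE other than the constant profile $b^*$ is called a *sunspot equilibrium*.

**Remark 1.** In [1], Assumption 2 is deduced from $\sum_i\underline p_i<\sum_iD_i<\sum_i\overline p_i$. These inequalities allow some prosumers to be at their upper limits and all the rest at their lower limits, so we assume interiority directly. Nonuniqueness of the bids is also noted in [3].

We use the centered variables
$$m=\mu-\mu^*,\qquad \beta_i=\frac{b_i-b_i^*}{\alpha_i},\qquad x_i=\frac{p_i^*-p_i}{\alpha_i},\qquad s_i=\frac{\sum_{j\ne i}w_j\beta_j}{1-w_i},$$
and also refer to $\beta_i$ as the bid. They satisfy
$$m=\sum_jw_j\beta_j,\qquad x_i=\beta_i-m=(1-w_i)(\beta_i-s_i).\tag{1}$$
If $h_i$ is quadratic with $h_i''=c_i\ge0$ and $p_i^*$ is interior, then
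$$g_i=m+k_ix_i,\qquad k_i=\alpha_ic_i+\frac{w_i}{1-w_i}.\tag{2}$$

### B. Necessary conditions

**Lemma 1.** Let $b$ be a CE with support $S$.

1) Almost surely, $b_i$ lies between the smallest and the largest best response of $i$ to profiles in $S$.
2) If $i$ is unlimited, then $\mathbb E[g_i\mid b_i]=0$.

*Proof.* 1) Let $\overline B$ be the largest best response. By strict convexity, replacing $b_i$ with $\min\{b_i,\overline B\}$ is feasible and strictly lowers the cost whenever $b_i>\overline B$. The lower bound is symmetric.

2) Differentiate the expected cost of $b_i+t\phi(b_i)$ at $t=0$, for bounded measurable $\phi$. ∎

The next fact is in the spirit of [7], [9]. It shows that for quadratic costs any sunspot equilibrium is due to the limits.

**Lemma 2.** If all prosumers are unlimited and have quadratic costs, there is no sunspot equilibrium.

*Proof.* Lemma 1 and (2) give $\beta_i=(1-1/k_i)\mathbb E[m\mid\beta_i]$. Hence
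$$\mathbb Em^2=\sum_iw_i\mathbb E[\beta_im]\le\max_i\max\{0,1-1/k_i\}\,\mathbb Em^2 .$$
The factor is less than one. So $m=0$, and then $\beta=0$. ∎

### C. Construction of equilibria

Let $\nu$ be a weighting and let $z$ be a bid of prosumer $i$. The *residual* $r_\nu(i,z)$ is the sum of $\nu(b)g_i(b)$ over the profiles in which $i$ bids $z$ and is not best responding. It is linear in $\nu$.

**Lemma 3.** A nonzero weighting $\nu$ is a CE if every pair $(i,z)$ satisfies one of the following:

1) $r_\nu(i,z)=0$;
2) $r_\nu(i,z)>0$, and $p_i=\overline p_i$ in some profile of $\nu$ in which $i$ bids $z$;
3) $r_\nu(i,z)<0$, and $p_i=\underline p_i$ in some profile of $\nu$ in which $i$ bids $z$.

*Proof.* By convexity, replacing $b_i=z$ with $z'$ changes the weighted cost by at least $(1-w_i)r_\nu(i,z)(z'-z)$. In case 2 every $z'<z$ has infinite cost. In case 3 every $z'>z$ does. ∎

We say that $\nu$ *locks* $(i,z)$ if both limits of $i$ are attained in profiles where $i$ bids $z$. A locked pair satisfies Lemma 3 whatever its residual. The difficulty is that the other prosumers must be willing to make the bids that push $i$ to its limits.

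Fix a set $Z$ of pairs, whose residuals will be handled by limits. A pair is *adjustable* if it belongs to $Z$, or if for each sign there is a weighting whose residual has that sign at this pair and vanishes at all other pairs outside $Z$. Enlarging $Z$ preserves adjustability. A prosumer is *covered* in a profile if it is best responding or its bid is adjustable.

**Lemma 4.**

1) If all prosumers are covered in all profiles of $\nu$, then some weighting $\nu'\ge\nu$ has zero residuals outside $Z$.
2) Suppose that in two feasible profiles prosumer $i$ bids $z$ and is strictly inside its limits, and all other prosumers are covered. If $g_i$ is positive in one profile and negative in the other, then $(i,z)$ is adjustable.

*Proof.* 1) The nonzero residuals outside $Z$ occur at finitely many adjustable pairs. Cancel each by adding a positive multiple of a weighting from the definition. No other residual outside $Z$ changes.

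2) We may assume $(i,z)\notin Z$. Start from either profile and cancel the residuals of the other prosumers in the same way. The residual at $(i,z)$ remains $g_i$. ∎

Repeated use of part 2 justifies new bids by earlier ones. Such chains are familiar from rationalizability [15] and from the electronic mail game [16]. Here the chain must lead back to profiles that support its first bids through a limit.

## IV. Uniqueness of Correlated Equilibrium

### A. General costs

Define
$$\hat c_i=\frac{1-4w_i}{2\alpha_i(1-w_i)}.$$

**Theorem 5.**

1) If $h_i(p)-\hat c_ip^2/2$ is strictly convex for every $i$, there is no sunspot equilibrium.
2) Let $n\ge3$, fix any elasticities, and let $0\le c<\hat c_1$. There is a market with these elasticities and $h_1(p)=cp^2/2$ that has a sunspot equilibrium. All its other costs are strictly convex quadratics satisfying the condition in part 1. All its limits are finite and slack at the GNE.

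*Proof.* Part 1 is a dominance argument of the type in [10]. Consider a profile in which $i$ best responds. If $m=0$, then $x_i=\beta_i=s_i=0$. Otherwise $x_i=-tm$, where
$$t=\frac{P_i(\mu)-P_i(\mu^*)}{\alpha_i m}\ge0 .$$
By hypothesis, $\tilde h_i(p)-\kappa p^2/2$ is strictly convex for $\kappa=(1-2w_i)/(2\alpha_i(1-w_i))$. Thus $m(p_i-p_i^*)>\kappa(p_i-p_i^*)^2$ whenever $p_i\neq p_i^*$. This gives $(1-2w_i)t<2(1-w_i)$. By (1),
$$\frac{\beta_i}{s_i}=\frac{(1-w_i)(1-t)}{1-w_i+w_it}\in(-1,1].$$
So a best response satisfies $|\beta_i|\le|s_i|$. Let $i_0$ be the prosumer in Assumption 2. It has $t>0$, so its inequality is strict unless $s_{i_0}=0$.

Given a CE, let $T_i$ be the maximum of $|\beta_i|$ on its support. Suppose $T=\max_iT_i>0$. Lemma 1 and compactness give $T_{i_0}<T$. For $i\ne i_0$, Lemma 1 then gives
$$T_i\le\sum_{j\ne i}\frac{w_jT_j}{1-w_i}<T,$$
a contradiction. Part 2 is proved in the Appendix. ∎

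For equal elasticities, $\alpha_i\hat c_i=(n-4)/(2(n-1))$. Hence strictly convex costs exclude sunspot equilibria for $n\le4$, and fail to exclude them for every $n\ge5$.

### B. Identical prosumers

Suppose all prosumers have the same elasticity $-\alpha$, the same quadratic cost with curvature $c\ge0$, and the same demand and limits $\underline p<D<\overline p$. At the GNE nobody trades and all limits are slack. Let $u\le v$ be the two numbers $\overline p-D$ and $D-\underline p$, and put
$$\tau=1-\frac{2+(n-1)\alpha c}{n}.$$

**Theorem 6.** This market has a sunspot equilibrium if and only if
$$\tau>\max\Big\{\frac uv,\ \frac{\sqrt5-1}2\Big\}.\tag{3}$$

*Proof.* Let $(U,V)=\frac{n}{\alpha(n-1)}(u,v)$ and let $k$ be the common value of $k_i$. The reflection $\beta\mapsto-\beta$ exchanges the two limits, so we may assume $u=\overline p-D$. By (1) and (2),
$$g_i=(1-\tau)\beta_i+\tau s_i,\qquad p_i\in\Omega_i\iff -U\le\beta_i-s_i\le V,$$
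and $\beta_i-s_i=-U$ means $p_i=\overline p$. If $\tau<1/2$, Theorem 5 applies. So assume $\tau\ge1/2$ and put $\sigma=\tau/(1-\tau)$. The best response to $s$ is the point of $[s-U,s+V]$ nearest to $-\sigma s$. Condition (3) is equivalent to
$$T:=\min\{\tau V,\sigma\tau U\}>U .$$

*Necessity.* Given a CE, let $T^+$ and $-T^-$ be the largest and smallest bids in its support. By Lemma 1, the best response to some $s\in[-T^-,T^+]$ is at least $T^+$. Since $s-U<T^+$, this forces $T^+\le-\sigma s$ and $T^+\le s+V$. Therefore
$$T^+\le\sigma T^-,\qquad T^+\le\tau V .$$
The same argument at the smallest bid gives $T^-\le\tau U$. Hence $T^+\le T$.

Suppose $T\le U$. Then $-V\le s_i\le U$ almost surely, so the bid $0$ is always feasible. So is the deviation $(1-t)\beta_i$ for $0\le t\le1$. Differentiating at $t=0$ gives $\mathbb E[\beta_ig_i]\le0$. But $\sum_ix_i=0$, so
$$\sum_i\beta_ig_i=\sum_i(m+x_i)(m+kx_i)=nm^2+k\sum_ix_i^2 .$$
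Thus $\beta=0$ almost surely.

*Sufficiency.* Assume (3). Then $0<k<1$ and $1<\sigma\le(n-2)/2$. Take a small $\eta>0$ with $\eta+U<T$. Let $Z$ consist of the bids $\eta/2$ and $\eta$ of all prosumers.

First let $i$ bid $\beta$, let $j$ bid $z$, and let every other prosumer have $x=-m/k$. Then $m=(\beta+z)/(2+(n-2)/k)$. For $|\beta|,|z|\le\eta$ and small $\eta$, all limits are slack and the other prosumers are best responding. Moreover, $g_i=k\beta+(1-k)m$ is a positive multiple of $\beta+\rho z$, for a constant $\rho\in(0,1)$.

Lemma 4 with $z\in\{\eta/2,\eta\}$ makes the bid $-3\rho\eta/4$ adjustable for everyone. A second application, with $z\in\{-3\rho\eta/4,\eta\}$, does the same for all bids with $|\beta|<R_0:=3\rho^2\eta/4$.

Next put $I=(-\tau U,T)$. Let $i$ bid $\beta\in I$ and let all others bid $z$. At $z=-\beta/\sigma$ we have $g_i=0$ and
$$\beta_i-s_i=\frac\beta\tau\in(-U,V),\qquad \beta_j-s_j=-\frac{\beta}{(n-1)\tau}\in(-U,V)\quad(j\ne i).$$
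So nearby values of $z$ give profiles with slack limits and either sign of $g_i$. The map $\beta\mapsto-\beta/\sigma$ sends $I$ into itself. By Lemma 4 and induction on $t$, all bids in $I\cap(-\sigma^tR_0,\sigma^tR_0)$ are adjustable. Hence all bids in $I$ are.

Finally, for each $(j,z)\in Z$, take the profile in which $j$ bids $z$ and all others bid $z+U\in I$. It is feasible and has $p_j=\overline p$. Lemma 4 extends these profiles to a weighting with zero residuals outside $Z$.

For each $(j,z)\in Z$, now add a large weight on the profile in which $j$ bids $z$ and all others best respond. For small $\eta$ this profile has slack limits, $m=z/(1+(n-1)/k)>0$, and $g_j>0$. It affects only the residual at $(j,z)$, which becomes positive. Lemma 3 gives a CE different from the GNE. ∎

## V. A Folk Theorem

### A. The index

Let the set $\mathcal L$ of limited prosumers and the set $\mathcal U$ of unlimited prosumers both be nonempty. Costs in $\mathcal U$ are quadratic, and costs in $\mathcal L$ only satisfy Assumption 1. Put $A_{\mathcal U}=\sum_{l\in\mathcal U}\alpha_l$. For $l\in\mathcal U$, with $k_l$ as in (2), define
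$$\gamma_l=\alpha_l\Big(\frac1{k_l}-1\Big),\qquad \theta_l=\frac{|\gamma_l|}{A_{\mathcal U}+\gamma_l+|\gamma_l|},\qquad \Lambda=\sum_{l\in\mathcal U}\theta_l .$$
Since $\gamma_l>-\alpha_l$, we have $0\le\theta_l<1$. The index $\Lambda$ does not depend on the demands, or on the costs and ranges in $\mathcal L$.

For $j\in\mathcal L$ let $p_j^\circ$ be the midpoint of $\Omega_j$. Put $\overline X=\frac12\sum_{\mathcal L}(\overline p_j-\underline p_j)$, and define $\mu^\circ$ by
$$\sum_{\mathcal U}P_l(\mu^\circ)+\sum_{\mathcal L}p_j^\circ=\sum_iD_i .$$

Call a weighting *$\mathcal U$-obedient* if all residuals of prosumers in $\mathcal U$ vanish. By Lemma 1, every finitely supported CE is $\mathcal U$-obedient.

**Definition 2.** The market has the *folk property* if, for every $\mathcal U$-obedient weighting $\nu_0$ of mass one, there is a weighting $\nu_1$ of mass one such that $(1-\varepsilon)\nu_0+\varepsilon\nu_1$ is a CE for all $\varepsilon\in(0,1]$.

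In such a market, the incentives of the limited prosumers restrict outcomes only on an event of arbitrarily small probability.

**Theorem 7.**

1) If $\Lambda>1$, the market has the folk property. If also all $\gamma_l\ne0$, every feasible profile has positive probability in some CE.
2) If $\Lambda>1$, then for every dispatch $p_{\mathcal L}\in\prod_{\mathcal L}\Omega_j$ and every $\varepsilon>0$, some CE produces $p_{\mathcal L}$ with probability at least $1-\varepsilon$. This remains true when the prosumers in $\mathcal U$ are given sufficiently wide finite limits, independent of $p_{\mathcal L}$ and $\varepsilon$.
3) If $\Lambda<1$, the folk property fails, and every CE satisfies, almost surely,
$$|\mu-\mu^\circ|\le M:=\frac{\overline X}{A_{\mathcal U}(1-\Lambda)} .$$

### B. Proof of Theorem 7

*Coordinates.* Put
$$\lambda=\mu-\mu^\circ,\qquad y_l=b_l-\big(D_l-P_l(\mu^\circ)+\alpha_l\mu^\circ\big),\qquad X=\sum_{\mathcal L}(p_j^\circ-p_j).$$
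Feasibility gives $|X|\le\overline X$. Market clearing reads
$$A_{\mathcal U}\lambda=\sum_{\mathcal U}y_l+X.\tag{4}$$
Thus any $y\in\mathbb R^{\mathcal U}$ and any dispatch $p_{\mathcal L}\in\prod_{\mathcal L}\Omega_j$ define a feasible profile, with $b_j=D_j-p_j+\alpha_j\mu$ for $j\in\mathcal L$.

For $l\in\mathcal U$ we have $g_l=(y_l+\gamma_l\lambda)/(\alpha_l+\gamma_l)$. By (4), this is a fixed positive multiple of
$$y_l+\rho_l\Big(\sum_{l'\ne l}y_{l'}+X\Big),\qquad \rho_l=\frac{\gamma_l}{A_{\mathcal U}+\gamma_l},\qquad|\rho_l|=\frac{\theta_l}{1-\theta_l}.\tag{5}$$
If $\theta_l=0$, the bid $y_l=0$ is always a best response.

*Levels.* The set $Z$ will be finite and will contain only bids of limited prosumers. Say that level $R\ge0$ is *reached* if the bids $y_l=\pm\theta_lR$ are adjustable for every $l$ with $\theta_l>0$. We use pairs of profiles, labelled $+$ and $-$, of two kinds.

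- In a *pushing* pair, all limited prosumers are at their lower limits in profile $+$ and at their upper limits in profile $-$. Their bids are added to $Z$. Put $\xi=\overline X$.
- In a *responding* pair, every limited prosumer has $p_j=P_j(\mu)$. For any $y$, equation (4) then has a solution, because $X$ is a bounded continuous function of $\mu$. Nothing is added to $Z$. Put $\xi=-\overline X$.

In both kinds the limited prosumers are covered, and $\pm X\ge\xi$ in profile $\pm$.

To reach level $0$, fix $l$ with $\theta_l>0$. Take the pushing pair with $y_l=0$ and $y_{l'}=-\gamma_{l'}\lambda$ for $l'\ne l$. The other unlimited prosumers are best responding, and
$$\lambda=\pm\overline X\Big/\Big(\alpha_l+\sum_{l'\ne l}(\alpha_{l'}+\gamma_{l'})\Big).$$
So $g_l$ takes both signs, and Lemma 4 applies.

Now suppose level $R$ is reached and $R':=\Lambda R+\xi>R$. Let $\theta_l>0$ and $|y|\le\theta_lR'$. Take a pair of the corresponding kind with $y_l=y$ and $y_{l'}=\pm\theta_{l'}R$ for $l'\ne l$. Then
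$$\pm\Big(\sum_{l'\ne l}y_{l'}+X\Big)\ge R'-\theta_lR>(1-\theta_l)R' .$$
The second term in (5) therefore has opposite signs in the two profiles, and absolute value greater than $|y|$. So the bid $y$ is adjustable. In particular, finitely many pairs reach level $R'$.

*Part 1.* Finitely many pushing steps $R\mapsto\Lambda R+\overline X$ reach a level above $\overline X/(\Lambda-1)$. From there, the responding steps $R\mapsto\Lambda R-\overline X$ tend to infinity without enlarging $Z$. So, for one finite set $Z$, every bid of every $l$ with $\theta_l>0$ is adjustable.

Let $\nu_0$ be any weighting in which $y_l=0$ whenever $\theta_l=0$. This includes all $\mathcal U$-obedient weightings. Add to $Z$ the bids of limited prosumers in $\nu_0$.

For each $(j,z)\in Z$ and each $\hat p\in\{\underline p_j,\overline p_j\}$, form the profile with
$$\mu=\frac{z-D_j+\hat p}{\alpha_j},\qquad p_j=\hat p,\qquad p_{j'}=P_{j'}(\mu)\ \ (j'\in\mathcal L\setminus\{j\}),\qquad y_l=\frac{\theta_l}{\Lambda}(A_{\mathcal U}\lambda-X).$$
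It satisfies (4) and has $b_j=z$. Together these profiles lock $Z$. Every prosumer is covered in them and in $\nu_0$.

Lemma 4 gives a weighting $\nu'\ge\nu_0$ that locks $Z$ and has zero residuals elsewhere. By Lemma 3 it is a CE, which proves the claim about feasible profiles. If $\nu_0$ is $\mathcal U$-obedient, its own residuals also vanish outside $Z$. Then $\nu'+W\nu_0$ is a CE for every $W\ge0$, which gives the folk property.

*Part 2.* Given $p_{\mathcal L}$, put $\lambda=X/\sum_{\mathcal U}(\alpha_l+\gamma_l)$ and $y_l=-\gamma_l\lambda$. All $g_l$ vanish at this profile, so part 1 applies to its point mass.

As $p_{\mathcal L}$ varies, these profiles and their locking profiles stay bounded. A bounded number of responding steps therefore suffices, and all profiles used lie in one bounded set. Finite limits for $\mathcal U$ that hold on this set only remove deviations.

*Part 3.* Given a CE, let $T_l$ be the maximum of $|y_l|$ on its support, and put $Q=\sum_lT_l+\overline X$. Lemma 1 and (5) give $T_l\le|\rho_l|(Q-T_l)$, that is, $T_l\le\theta_lQ$. Summing gives $Q\le\overline X/(1-\Lambda)$. By (4), $|\lambda|\le M$.

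Pushing steps reach levels $R$ arbitrarily close to $\overline X/(1-\Lambda)$. Consider the pushing pair with $y_l=\pm\theta_lR$ for all $l$. Its prices are $\lambda=\pm(M-\eta)$, with $\eta\ge0$ arbitrarily small. By Lemma 4, both profiles belong to a $\mathcal U$-obedient weighting. Under the folk property they would belong to a finitely supported CE.

Fix $j\in\mathcal L$ and its bid in profile $+$. Whenever $j$ makes this bid,
$$p_j=\underline p_j+\alpha_j(\lambda-M+\eta).$$
Feasibility and the price bound give $\lambda\ge M-\eta$ and $p_j\le\underline p_j+\alpha_j\eta$. For small $\eta$, a slightly lower bid is therefore feasible. Hence $g_j\le0$ in some profile with this bid, and
$$\mu^\circ+M-\eta\le\tilde h_j'(\underline p_j+\alpha_j\eta).$$
Profile $-$ likewise gives $\mu^\circ-M+\eta\ge\tilde h_j'(\overline p_j-\alpha_j\eta)$. For small $\eta$, these two inequalities contradict the monotonicity of $\tilde h_j'$. ∎

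**Remark 2.** The equilibria constructed in Theorems 5–7 do not need infinite costs. Each survives if the limits are replaced by a penalty $\pi\operatorname{dist}(p_i,\Omega_i)$, for a finite $\pi$ depending on the equilibrium. By convexity only small deviations matter. Since the support is finite, those that were infeasible now incur an expected penalty proportional to $\pi$ times their size.

## VI. Case Studies

### A. An explicit equilibrium

Take $n=10$, $a_i=-1$ and $D_i=0$. Prosumer 1 has zero cost and range $[-40,40]$. The other nine have cost $\frac{143}{18}p^2$ and range $[-4,4]$. Then $\tilde h_1'(p)=p/9$ and $\tilde h_j'(p)=16p$ for $j\ge2$. The GNE has zero price and no trade, and it is socially optimal.

Consider the following distribution. In the second and fourth rows, the exceptional bidder is chosen uniformly among the nine.

| Probability | $b_1$ | Other bids | $\mu$ | $p_1$ | Other outputs |
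|---|---|---|---|---|---|
| $13/32$ | $-28$ | nine at $12$ | $8$ | $36$ | nine at $-4$ |
| $3/32$ | $-28$ | one at $-12$, eight at $-15$ | $-16$ | $12$ | one at $-4$, eight at $-1$ |
| $13/32$ | $28$ | nine at $-12$ | $-8$ | $-36$ | nine at $4$ |
| $3/32$ | $28$ | one at $12$, eight at $15$ | $16$ | $-12$ | one at $4$, eight at $1$ |

The bids $\pm15$ are best responses, and the bids $\pm12$ are locked. The residual of prosumer 1 at $-28$ is
$$\tfrac{13}{32}(8-4)+\tfrac3{32}\big(-16-\tfrac43\big)=0,$$
and its residual at $28$ vanishes by symmetry. By Lemma 3 this is a CE. The price never equals its GNE value, and with probability $13/16$ nine prosumers are at a limit.

If prosumer 1 is made unlimited, this remains a CE and $\Lambda=8/17$. So $\Lambda<1$ does not imply uniqueness.

### B. The test systems of [1]

The three-prosumer experiment has $w_i=1/3$, so $\hat c_i<0$. Its GNE is the only CE for all limits satisfying Assumption 2.

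The 123-prosumer system has $a_i=-0.1$ and $c_i=1+i/123$, and its limits are not specified. Here $k_i\le0.2+1/122<1/4$, so $\gamma_i>3\alpha_i$. Any three prosumers, taken as $\mathcal U$, have $\theta_l>1/3$ and hence $\Lambda>1$. If their ranges are wide enough, every dispatch of the other 120 within their finite limits occurs with probability arbitrarily close to one in some CE.

For 123 identical prosumers with $a=-0.1$ and $c=1$, we have $\tau>0.88$. Theorem 6 then gives a sunspot equilibrium whenever $u/v\le0.88$.

## VII. Conclusion

Capacity limits preserve the equivalent convex program of the energy sharing game, but they can stop it from determining the outcome when signals are correlated. We found the exact boundary for identical quadratic prosumers, curvature thresholds for general costs, and an index that governs a folk theorem.

We have not settled the case $\Lambda=1$, the case of curvature exactly $\hat c_i$, or the sharpness of Theorem 5 for two prosumers. Our results concern equilibria with bounded bids, and do not say which of them a given learning rule selects.

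## Appendix: Proof of Theorem 5, Part 2

*The market.* Write $w=w_1$ and $k=k_1$. The hypothesis gives $w<1/4$ and $k<(1-2w)/(2(1-w))<1/2$. Hence
$$\sigma:=\frac{(1-w)(1-k)}{w+k(1-w)}>1 .$$
Since $n\ge3$, we may relabel the other prosumers so that $w_n<1/2$.

Set all demands to zero. For $j\ge2$, take $h_j(p)=c_jp^2/2$ with $k_j=K$. The constant $K>2$ is fixed below, large enough that $c_j>\max\{0,\hat c_j\}$. Give prosumer $n$ the range $[-\alpha_n,\alpha_n]$, which means $|x_n|\le1$. Leave the others unlimited for now. The GNE is $b^*=0$.

Put
$$\eta=1-\frac1{2(1-w_n)}\in\big(0,\tfrac12\big),\qquad R_0=\frac{w_n\eta}2 .$$
Choose $\delta\in(0,R_0)$ with $\sigma(R_0-\delta)>R_0+\delta$. Let $Z$ consist of the bids $\beta_n=\pm\eta$.

For $|\beta|,|z|\le2$ and $j\ge2$, let $\Pi_j(\beta,z)$ be the profile in which prosumer 1 bids $\beta$, prosumer $j$ bids $z$, and every other prosumer has $x=-m/K$. By (1),
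$$m=\frac{w\beta+w_jz}{w+w_j+(1-w-w_j)/K},\qquad |m|\le\max\{|\beta|,|z|\}.$$
The other prosumers have $|x|<1$ and are best responding.

In $\Pi_j(z\pm\delta,z)$ we have $x_j\to\mp w\delta/(w+w_j)$ as $K\to\infty$, uniformly in $|z|\le2-\delta$. Fix $K$ so large that, in all these profiles, $|x_j|<1$ and $g_j=m+Kx_j$ has sign $\mp$.

*Small bids.* Let $|\beta|\le R_0$. In $\Pi_n(\beta,\pm\eta)$ we have $|x_n|\le2\eta<1$ and
$$\pm m\ge w_n\eta-wR_0>R_0 .$$
Since $k<1/2$, the quantity $g_1=k\beta+(1-k)m$ has sign $\pm$. By Lemma 4, all bids of prosumer 1 in $[-R_0,R_0]$ are adjustable.

*Larger bids.* Suppose its bids in $[-R,R]$ are adjustable, where $R_0\le R\le2$. The profiles $\Pi_j(z\pm\delta,z)$ show that every bid $|z|\le R-\delta$ of every $j\ge2$ is adjustable.

Now let prosumer 1 bid $\beta$ with $|\beta|\le\min\{R+\delta,2\}$, and let all others bid $z=\pm(R-\delta)$. These profiles are feasible, because $|x_n|=w|z-\beta|\le4w<1$. In them $g_1$ is a positive multiple of $\beta+\sigma z$, so it has the sign of $z$. Hence $\beta$ is adjustable.

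After finitely many steps, all bids of all prosumers in $[-2+\delta,2-\delta]$ are adjustable.

*Locking.* For each $z\in\{-\eta,\eta\}$, take the two profiles in which prosumer $n$ bids $z$ and all others bid $z\pm1/(1-w_n)$. They have $x_n=\mp1$, so these four profiles lock $Z$. The other bids have absolute value at most $2-\eta<2-\delta$, so all prosumers are covered.

Lemmas 4 and 3 extend the four profiles to a finitely supported CE, which differs from the GNE. Finally, give prosumers $1,\dots,n-1$ finite ranges whose interiors contain zero and all their outputs in this CE. This only removes deviations. ∎
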